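# At a Small Fixed Margin γ, the Isotropic Kernel Machine Can Recognize $C^{\Theta(\gamma^2)}$ of $C$ Categories in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The isotropic kernel machine confines the center of each category to the convex hull of that category. We determine what this constraint costs when $C$ equally likely categories can be separated with normalized margin $\gamma$ by unconstrained centers. For every continuous kernel, some feasible function reaches a recall of $1/2$ on at least $C^{\gamma^2}/8$ categories. For the linear kernel or a Gaussian kernel of fixed bandwidth, with $\gamma$ small and $C$ large, we construct problems in dimension $O(\ln C)$ on which no feasible function does so on more than $C^{O(\gamma^2)}$ categories. In the same regime, the worst-case value of the best feasible accuracy lies between $C^{-1+\gamma^2}/16$ and $C^{-1+O(\gamma)}$. Both upper bounds hold for every sample size and all nonincreasing radial profiles.

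*AMS (2000) subject classification.* Primary 62H30; Secondary 68Q32.
*Keywords and phrases.* Margin multi-category classifiers, kernel machines, approximation error, convex hulls.

## 1 Introduction

The hard-margin support vector machine (SVM) is a nearest center classifier in disguise. Its hyperplane bisects the shortest segment between the convex hulls of the two categories (Bennett and Bredensteiner 2000). With two separable categories, nothing is therefore lost by representing each one by a point of its own hull. Multi-class machines have been built on the same principle, such as the Scatter SVM (Jenssen et al. 2012) and the isotropic kernel machine (IKM) of Guermeur and Wicker (2025). The latter authors bound the estimation error of their machine, and argue for its consistency when the optimal centers lie in the hulls. They leave open what the machine can achieve otherwise.

Earlier work on the limits of multi-class methods addresses other restrictions. Dogan et al. (2016) study the effect of the loss function. Daniely et al. (2012) show that randomly labeled trees and short codes have an approximation error close to $1/2$ when the dimension is small compared with the number of categories. Borgwardt (2015) measures separability by power diagrams whose sites are prescribed. Mattos and Silva (2026) observe that, with inner product scores, a prototype lying in the convex hull of the others is never the unique winner. We know of no published bound, in terms of the margin, for the *best* choice of centers within the hulls.

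This article gives such bounds in both directions. At margin $\gamma$, some feasible function recognizes $C^{\gamma^2}/8$ of the $C$ categories. For the two kernels used by Guermeur and Wicker, with $\gamma$ small and $C$ large, the exponent $\gamma^2$ is optimal up to an absolute factor. The same construction, tuned differently, brings the accuracy of every feasible function down to $C^{-1+O(\gamma)}$, against $C^{-1}$ for a random guess. These problems are free of noise. Since the obstacle is the feasible set itself, it cannot be removed by a sharper risk bound, a better optimizer or more data.

Section 2 recalls the machine, and Section 3 states the bounds. Section 4 compares the IKM with neighboring classifiers, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 The Machine

### 2.1 Theoretical Framework

A *problem* consists of $C\geqslant2$ equally likely categories, indexed by $[\![1;C]\!]$. Category $k$ has distribution $P_k$ on $\mathbb R^d$, with support $S_k$. Let $\kappa$ be a continuous positive type kernel, $\mathbf H_\kappa$ its reproducing kernel Hilbert space, and $\kappa_x=\kappa(x,\cdot)$. We write $\|\cdot\|$ for the norm of $\mathbf H_\kappa$ and $|\cdot|$ for the Euclidean norm.

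The margin function of $h=(h_k)_{1\leqslant k\leqslant C}$ and its *recall* on category $k$ are
$$\rho_h(x,k)=\tfrac12\Big(h_k(x)-\max_{l\ne k}h_l(x)\Big),\qquad q_k(h)=P_k\{x:\rho_h(x,k)>0\}.$$
Its *accuracy* is $\frac1C\sum_kq_k(h)$. We say that $h$ *recognizes* category $k$ if $q_k(h)\geqslant1/2$.

### 2.2 Function Classes and Separability

**Definition 1 (Function classes).** The class $\mathcal H$ of the IKM consists of the functions
$$h_k(x)=R_k-a_k\|O_k-\kappa_x\|^p,\qquad O_k\in\mathbf H_\kappa,\ R_k\geqslant0,\ a_k>0,\ p\in[1,2].$$
The larger class $\mathcal H^{\rm rad}$ consists of the functions $h_k(x)=\psi_k(\|O_k-\kappa_x\|)$, where each profile $\psi_k:\mathbb R_+\to\mathbb R$ is nonincreasing.

**Definition 2 (Separability).** A problem is *$\gamma$-separable* if some ball of $\mathbf H_\kappa$, of diameter $D>0$, contains all the $\kappa_x$ for $x\in\bigcup_kS_k$, together with points $O_1^*,\dots,O_C^*$ such that
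$$\forall k\ne l,\ \forall x\in S_k,\qquad \|O_l^*-\kappa_x\|^2-\|O_k^*-\kappa_x\|^2\geqslant2\gamma D^2 .$$

In that case, the function of $\mathcal H$ with centers $O_k^*$, $p=2$, $R_k=0$ and $a_k=D^{-2}$ has margin at least $\gamma$ on the supports. The centered ball with $D=1$ gives the normalization of Guermeur and Wicker (2025, Hypothesis 1).

### 2.3 Function Selection

The learning problem of the IKM requires $O_k$ to be a convex combination of the feature vectors of the training examples of category $k$.

**Definition 3 (Feasibility).** Let $\mathcal K_k$ be the closed convex hull of $\{\kappa_x:x\in S_k\}$. A function of $\mathcal H^{\rm rad}$ is *feasible* if $O_k\in\mathcal K_k$ for every $k$.

Whatever the sample size, the hyperparameters and the optimizer, training almost surely returns a feasible function.

## 3 Bounds on the Approximation Error

### 3.1 Guaranteed Number of Recognized Categories

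**Theorem 1.** *Consider a $\gamma$-separable problem, and let $\delta\in(0,1)$. There is a feasible $h\in\mathcal H$, with $p=2$, such that $q_k(h)\geqslant1-\delta$ for at least $\frac\delta4C^{\gamma^2}$ categories $k$.*

The proof is in Appendix A. It projects a common point onto the hulls and moves this point at most $\gamma^{-2}$ times. The update is the classical one behind the algorithm of Gilbert (1966), and the argument is close in spirit to the dimension-free Helly theorems of Adiprasito et al. (2020). The theorem concerns the feasible set. It does not assert that a given training heuristic finds $h$.

### 3.2 Optimality of the Exponent

The converse applies to kernels that are almost Euclidean at the scale of the data.

**Definition 4 (Flat kernel).** A kernel on $\mathbb R^d$ is *$\zeta$-flat* if there is $c>0$ such that
$$\big|\,c\|\kappa_x-\kappa_{x'}\|^2-|x-x'|^2\big|\leqslant\zeta\qquad\text{whenever }|x|,|x'|\leqslant2 .$$

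The linear kernel is $0$-flat. The Gaussian kernel $\exp(-|x-x'|^2/2\sigma^2)$ is $64\sigma^{-2}$-flat with $c=\sigma^2$, because $t-t^2/2\leqslant1-e^{-t}\leqslant t$ for $t\geqslant0$. It is thus $\gamma^2$-flat for $\sigma\geqslant8/\gamma$. Any other fixed bandwidth reduces to this case by shrinking the data.

**Hypothesis 1.** *We have $C\geqslant3$, $0<\gamma\leqslant\gamma_0$ and $C^{\gamma^2}\geqslant(\ln C)^4$, where $\gamma_0$ is a sufficiently small absolute constant.*

For a fixed $\gamma\leqslant\gamma_0$, this holds for all large $C$.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Assume Hypothesis 1, and let $\tau\in[\gamma^2,1]$. There is a problem in dimension $d\leqslant K\gamma^{-1}\sqrt\tau\,\ln C$, in which each $P_k$ is the empirical measure of $\lceil C^{2\tau}\rceil$ points, such that for every $\gamma^2$-flat kernel:*

1. *the problem is $\gamma$-separable;*
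2. *every feasible $h\in\mathcal H^{\rm rad}$ satisfies*
$$\sum_{k=1}^C\big(q_k(h)-C^{-\tau}\big)_+\leqslant C^{K\gamma\sqrt\tau}. \tag{1}$$

The descriptions in this construction have two blocks. The small block reveals the label. The large block is mostly noise, with a slight bias that depends on the category. Free centers can ignore the large block by all agreeing on it.

Feasible centers cannot agree. Near the origin, the bias keeps the hulls apart. Far from the origin, few hulls meet, because the hull of few points is very small in high dimension (see Bárány and Füredi 1987). The large block therefore dominates the comparison of the scores, and it carries little usable information.

We now combine the two theorems. Take the linear kernel, or the Gaussian kernel of a fixed bandwidth. For each problem, consider the largest number of categories recognized by a feasible $h\in\mathcal H$, and the supremum of the feasible accuracies. Let $\mathcal N^*(C,\gamma)$ and $\mathcal A^*(C,\gamma)$ be the infima of these two quantities over the $\gamma$-separable problems of all dimensions.

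**Corollary 1.** *Under Hypothesis 1,*
$$\tfrac18\,C^{\gamma^2}\leqslant\mathcal N^*(C,\gamma)\leqslant4\,C^{K\gamma^2}, \tag{2}$$
$$\tfrac1{16}\,C^{-1+\gamma^2}\leqslant\mathcal A^*(C,\gamma)\leqslant2\,C^{-1+K\gamma}. \tag{3}$$
*The problems giving the upper bound in (2) have dimension at most $K\ln C$. All four bounds remain valid with $\mathcal H^{\rm rad}$ in place of $\mathcal H$.*

The lower bounds follow from Theorem 1 with $\delta=1/2$. For the upper bound in (2), take $\tau=\gamma^2$. Then $C^{-\tau}\leqslant1/4$, so each recognized category contributes at least $1/4$ to (1). For the upper bound in (3), take $\tau=1$.

Since $\mathcal A^*$ is nondecreasing in $\gamma$, (3) also yields a dichotomy. For margins $\gamma_C\in(0,\gamma_0]$ and $C\to\infty$,
$$\mathcal A^*(C,\gamma_C)=C^{-1+o(1)}\quad\Longleftrightarrow\quad\gamma_C\to0 .$$

These results do not contradict the consistency argument of Guermeur and Wicker. They show that its assumption on the location of the optimal centers cannot be replaced by a margin assumption.

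## 4 Comparative Study

### 4.1 Other Score Functions

Theorem 2 allows arbitrary nonincreasing profiles. It is therefore of no help to widen the range of $p$, or to let $p$ depend on the category.

For a Gaussian kernel, $\|\kappa_x\|$ is constant. The theorem then also covers all scores that are nondecreasing functions of $\sum_{i:y_i=k}w_i\kappa(x_i,x)$ with $w_i\geqslant0$, where the $(x_i,y_i)$ are the training examples. Weighted Parzen rules of fixed bandwidth are of this form.

### 4.2 Other Constraints

Without the constraint, the problems of Theorem 2 are easy. A linear machine with unit weight vectors separates them with a score gap of $6\gamma$ (Appendix C, Step 2). The multi-class perceptron thus makes $O(C/\gamma^2)$ mistakes on them (Crammer and Singer 2003).

A milder constraint would keep the representer theorem and the bound on the norms of the centers.

**Proposition 1.** *Consider a finitely supported $\gamma$-separable problem. Some $h\in\mathcal H$ has accuracy $1$ and all its centers in the convex hull of $\bigcup_k\mathcal K_k$.*

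On such problems, the loss comes entirely from tying each center to its own category.

## 5 Conclusions and Open Questions

For the linear kernel and Gaussian kernels of fixed bandwidth, at a small fixed margin $\gamma$ and for large $C$, the IKM can recognize $C^{\Theta(\gamma^2)}$ categories in the worst case. No nonincreasing radial profile changes this order.

Three limitations remain.

- The exponents in (3) do not match. We do not know whether the exponent of the advantage over chance has order $\gamma$, order $\gamma^2$, or an intermediate order.
- The constant $K$ is large: the proof gives $3\cdot10^7$. The upper bounds are asymptotic and say nothing about benchmarks with a few dozen categories.
- The kernel is fixed before the problem. Theorem 2 does not cover a bandwidth that tends to zero as the sample grows.

## Appendix A: Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Rescaling the kernel leaves $\mathcal H$ unchanged, so we may assume that the ball $\mathcal B$ of Definition 2 has diameter $1$. For $k\ne l$, the map $z\mapsto\|O_l^*-z\|^2-\|O_k^*-z\|^2$ is affine and $2$-Lipschitz. It is at least $2\gamma$ on $\mathcal K_k$ and at most $-2\gamma$ on $\mathcal K_l$. Hence
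$$\operatorname{dist}(\mathcal K_k,\mathcal K_l)\geqslant2\gamma. \tag{4}$$
In particular, $\gamma\leqslant1/2$.

At stage $j\geqslant0$ we hold a set $G$ of categories and a point $z\in\mathcal B$ such that
$$\forall k\in G,\qquad\operatorname{dist}(z,\mathcal K_k)^2\leqslant t:=\frac1{j+4}.$$
At stage $0$, $G=[\![1;C]\!]$ and $z$ is the center of $\mathcal B$.

For $k\in G$, let $O_k$ be the projection of $z$ onto $\mathcal K_k$, and let $n_k=O_k-z$. For $x\in\bigcup_lS_l$, define
$$G(x)=\{k\in G:\langle n_k,\kappa_x-z\rangle\geqslant\|n_k\|^2\}.$$
By the variational inequality for projections, $k\in G(x)$ whenever $k\in G$ and $x\in S_k$.

If some $x$ satisfies $|G(x)|>C^{-\gamma^2}|G|$, we pass to the next stage with the set $G(x)$ and the point $z'=z+t(\kappa_x-z)\in\mathcal B$. The invariant is preserved, since for $k\in G(x)$,
$$\|O_k-z'\|^2\leqslant(1-2t)\|n_k\|^2+t^2\leqslant t-t^2\leqslant\frac1{j+5}.$$
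Stage $j=\lfloor\gamma^{-2}\rfloor$ is never reached. There we would have $|G|>C^{1-j\gamma^2}\geqslant1$ and $t<\gamma^2$, which contradicts (4).

The process therefore stops with
$$\forall x\in\textstyle\bigcup_lS_l,\qquad|G(x)|\leqslant M:=C^{-\gamma^2}|G|.$$
Some $G(x)$ is nonempty, so $M\geqslant1$.

Form $I\subset G$ by keeping each element independently with probability $\delta/(2M)$. For $k\notin I$, choose any center in $\mathcal K_k$ and set $R_k=0$, so that $h_k\leqslant0$. For $k\in I$, set
$$\begin{aligned}h_k(x)&=2-\|n_k\|^2-\|O_k-\kappa_x\|^2\\&=2-\|\kappa_x-z\|^2+2\big(\langle n_k,\kappa_x-z\rangle-\|n_k\|^2\big).\end{aligned}$$
The common term $2-\|\kappa_x-z\|^2$ is at least $1$. The last term is nonnegative exactly when $k\in G(x)$. So a point $x\in S_k$ is correctly classified as soon as $I\cap G(x)=\{k\}$.

By Fubini's theorem, $\mathbb E[1-q_k(h)\mid k\in I]\leqslant\delta/2$. By Markov's inequality, $q_k(h)\geqslant1-\delta$ with conditional probability at least $1/2$. The expected number of such categories is therefore at least
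$$|G|\cdot\frac\delta{2M}\cdot\frac12=\frac\delta4\,C^{\gamma^2},$$
and some realization of $I$ does at least as well. ∎

*Proof of Proposition 1.* Let $b$ be the mean of the finitely many feature vectors. It lies in the relative interior of their convex hull. Let $w_k$ be the orthogonal projection of $O_k^*-b$ onto the span of the vectors $\kappa_x-b$. For small $t>0$, all the points $O_k=b+tw_k$ lie in the hull.

Set $R_k=R+t^2\|w_k\|^2-t\|O_k^*-b\|^2$, with $R$ large enough to make these numbers nonnegative. On the supports,
$$R_k-\|O_k-\kappa_x\|^2=R-(1-t)\|\kappa_x-b\|^2-t\|O_k^*-\kappa_x\|^2 .$$
These scores rank the categories exactly as the centers $O_k^*$ do. ∎

## Appendix B: Technical Lemmas

Let $B$ be the closed unit ball of $\mathbb R^n$, and let $\mu$ be Lebesgue measure normalized by $\mu(B)=1$. We use the standard fact that $B$ and the unit sphere have internal $\eta$-nets of cardinality at most $(1+2/\eta)^n$ (Vershynin 2018, Section 4.2). A random vector is called *spherical* if it takes values in $B$ and its law is rotation invariant.

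**Lemma 1.** *Let $v_1,\dots,v_T$ be independent spherical vectors, $w\in B$ and $t>0$. Then*
$$\Pr\Big\{\sum_i\langle v_i,w\rangle>t\Big\}\leqslant e^{-nt^2/(2T)}.$$

*Proof.* The odd moments of $\langle v_i,w\rangle$ vanish. Its moment of order $2j$ is at most that of a coordinate of a uniform unit vector, which is
$$\frac{(2j-1)!!}{n(n+2)\cdots(n+2j-2)}\leqslant\frac{(2j-1)!!}{n^{j}}.$$
Hence $\mathbb Ee^{s\langle v_i,w\rangle}\leqslant e^{s^2/(2n)}$, and Chernoff's bound concludes. ∎

**Lemma 2.** *Let $V_1,\dots,V_C$ be independent lists, each made of $M$ spherical vectors that may depend on one another. Let $\beta>0$ satisfy $n\beta^2\geqslant16\ln(CM)$. With probability at least $1-(5/e^2)^n$, for every unit vector $w$, fewer than $\lceil32/\beta^2\rceil$ lists contain a vector $v$ with $\langle v,w\rangle>\beta$.*

*Proof.* Let $T=\lceil32/\beta^2\rceil$. If the conclusion fails, some $T$ vectors from distinct lists have a sum of norm greater than $\beta T$. This sum has an inner product greater than $\beta T/2$ with some point of a fixed $\frac12$-net of the sphere. By Lemma 1 and a union bound, the probability of this event is at most
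$$(CM)^T\,5^n\,e^{-nT\beta^2/8}\leqslant5^ne^{-nT\beta^2/16}\leqslant(5/e^2)^n.\qquad∎$$

**Lemma 3 (Maurey; see Pisier 1981).** *Every point of the convex hull of $u_1,\dots,u_N\in B$ is within distance $s^{-1/2}$ of one of the $N^s$ averages $\frac1s(u_{i_1}+\dots+u_{i_s})$.*

For a unit vector $\nu$ and $\epsilon>0$, define the band
$$E(\nu)=\big\{u:\ 1-\epsilon^2\leqslant|u|^2\leqslant1,\ \ 16\epsilon\leqslant\langle\nu,u\rangle/|u|\leqslant17\epsilon\big\}.$$

**Lemma 4.** *Assume $\epsilon\leqslant1/25$ and $n\epsilon^2\geqslant1$. Then $15\epsilon\leqslant\langle\nu,u\rangle\leqslant17\epsilon$ on $E(\nu)$, and $\mu(E(\nu))\geqslant e^{-300n\epsilon^2}$.*

*Proof.* The first claim follows from $16\sqrt{1-\epsilon^2}\geqslant15$.

Under the uniform law on $B$, norm and direction are independent. The condition on the norm has probability $1-(1-\epsilon^2)^{n/2}\geqslant1-e^{-1/2}$. The variable $\langle\nu,u\rangle/|u|$ has density $c_n(1-t^2)^{(n-3)/2}$, where $c_n\geqslant\sqrt{(n-3)/(2\pi)}\geqslant\sqrt n/3$. Since $1-t^2\geqslant e^{-2t^2}$ for $t^2\leqslant1/2$, the condition on the direction has probability at least $\frac13\epsilon\sqrt n\,e^{-289n\epsilon^2}$. The product is at least $\frac18e^{-289n\epsilon^2}\geqslant e^{-300n\epsilon^2}$. ∎

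**Definition 5 (System and cells).** A *system* consists of a nonempty set $G\subset[\![1;C]\!]$ and, for each $k\in G$, a point $y_k\in B$ and a nondecreasing function $\chi_k:\mathbb R\to\mathbb R$. Its *cells with tolerance $t$* are
$$\Omega_k(t)=\big\{u\in B:\ \forall l\in G\setminus\{k\},\ \chi_k(\langle u,y_k\rangle+t)>\chi_l(\langle u,y_l\rangle-t)\big\}.$$

The next lemma shows that no system can memorize a large random sample. Daniely et al. (2012) likewise use uniform convergence to bound an approximation error.

**Lemma 5.** *Let $Q_1,\dots,Q_C$ be probability measures on $B$, and let $u_{k,i}\sim Q_k$, for $k\leqslant C$ and $i\leqslant N$, be independent. Let $0<\eta\leqslant1/12$ and*
$$H=\ln C+n\ln(3/\eta)+(3/\eta)\ln(3C/\eta).$$
*With probability at least $5/6$, every system satisfies*
$$\sum_{k\in G}\frac{|\{i:u_{k,i}\in\Omega_k(3\eta)\}|}N\leqslant2\sum_{k\in G}Q_k(\Omega_k(7\eta))+|G|\,\frac{H+2}N .$$

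*Proof.* Fix an $\eta$-net of $B$ with at most $(3/\eta)^n$ points. Given a system, let $y_k'$ be a net point nearest to $y_k$, and let $j_k(u)=\lfloor\langle u,y_k'\rangle/\eta\rfloor$. Then $|\eta j_k(u)-\langle u,y_k\rangle|\leqslant2\eta$ on $B$. By monotonicity, the sets
$$\Omega_k'=\big\{u\in B:\ \forall l\in G\setminus\{k\},\ \chi_k(\eta(j_k(u)+5))>\chi_l(\eta(j_l(u)-5))\big\}$$
satisfy $\Omega_k(3\eta)\subset\Omega_k'\subset\Omega_k(7\eta)$.

The family $(\Omega_k')_{k\in G}$ is determined by $G$, the net points, and the ordering (with ties) of the numbers $\chi_k(\eta j)$. Here $j$ ranges over at most $2/\eta+12\leqslant3/\eta$ integers. A set of $V$ numbers has at most $V^V$ such orderings. So there are at most $e^{gH}$ families with $|G|=g$.

Fix one of them, and let $Z$ count the pairs $(k,i)$ with $k\in G$ and $u_{k,i}\in\Omega_k'$. As $Z$ is a sum of independent indicators, $\mathbb Ee^Z\leqslant e^{(e-1)\mathbb EZ}$. Therefore
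$$\Pr\{Z>2\,\mathbb EZ+g(H+2)\}\leqslant e^{-g(H+2)}.$$
Summing over all families gives at most $\sum_{g\geqslant1}e^{-2g}<1/6$. ∎

The last lemma pulls overlapping cells apart by translations. It was suggested by Minty's (1962) parametrization of monotone maps.

**Lemma 6.** *Consider a system, two distinct indices $k,l\in G$, and vectors $\xi_k,\xi_l$ such that*
$$\langle\xi_k-\xi_l,y_k\rangle\geqslant2t\qquad\text{and}\qquad\langle\xi_l-\xi_k,y_l\rangle\geqslant2t.$$
*Then $\Omega_k(t)+\xi_k$ and $\Omega_l(t)+\xi_l$ are disjoint.*

*Proof.* Suppose that $u+\xi_k=u'+\xi_l$, with $u\in\Omega_k(t)$ and $u'\in\Omega_l(t)$. Since $u'-u=\xi_k-\xi_l$,
$$\begin{aligned}\chi_k(\langle u,y_k\rangle+t)&>\chi_l(\langle u,y_l\rangle-t)\geqslant\chi_l(\langle u',y_l\rangle+t)\\&>\chi_k(\langle u',y_k\rangle-t)\geqslant\chi_k(\langle u,y_k\rangle+t),\end{aligned}$$
which is impossible. ∎

## Appendix C: Proof of Theorem 2

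**Step 0: parameters.** Hypothesis 1 gives $\gamma^2\ln C\geqslant4\ln\ln C>1/3$. Taking $\gamma_0$ small therefore makes $C$ as large as needed, and then $\gamma^{-2}\leqslant\ln C$. Set
$$\epsilon=12\gamma,\qquad\alpha=(\gamma/\sqrt\tau)^{1/2},\qquad r=\epsilon/\alpha,$$
$$n=\lceil512\,\alpha^{-2}\ln C\rceil,\quad N=\lceil C^{2\tau}\rceil,\quad s=\lceil4/r^2\rceil,\quad T=\lceil32\,\alpha^{-2}\rceil+512 .$$
We have $\sqrt\gamma\leqslant\alpha\leqslant1$, $\epsilon\leqslant r\leqslant1$ and $r^2=144\tau\alpha^2$. Moreover $s\leqslant5/r^2$ and $N\leqslant C^{3\tau}$. It follows that
$$s\ln N\leqslant\alpha^{-2}\ln C,\qquad nr^2\geqslant2\tau\ln C,\qquad1\leqslant n\epsilon^2\leqslant513\cdot144\,\gamma\sqrt\tau\,\ln C. \tag{5}$$
Let $H$ be as in Lemma 5, with $\eta=\epsilon^2$. Then $H=O((\ln C)^2)$ and $T=O(\sqrt{\ln C})$, with absolute constants. For $\gamma_0$ small enough,
$$\max\{H+4,\ 4T\}\leqslant(\ln C)^4\leqslant C^{\gamma^2}. \tag{6}$$

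For $y\in\mathbb R^n$, put $\hat y=y/\max\{|y|,2r\}$. This is the projection of $y/(2r)$ onto $B$, so the map $y\mapsto\hat y$ is $\frac1{2r}$-Lipschitz. Also,
$$\langle\hat y,y\rangle\geqslant|y|-r/2. \tag{7}$$
This is clear for $|y|\geqslant2r$, and otherwise it reduces to $(|y|-r)^2\geqslant0$.

**Step 1: the problem.** Draw independent uniform unit vectors $\nu_1,\dots,\nu_C\in\mathbb R^n$. Let $Q_k$ be the uniform law on $E(\nu_k)$. Given the $\nu_k$, draw independent points $u_{k,i}\sim Q_k$ for $i\leqslant N$. Let $U_k$ be the convex hull of $u_{k,1},\dots,u_{k,N}$. We claim that the following properties hold together with positive probability.

- **(a)** For all $k\ne l$, $\langle\nu_k,\nu_l\rangle\leqslant1/2$.
- **(b)** For every unit vector $w$, fewer than $T$ indices $l$ fail to satisfy
$$\langle\nu_l,w\rangle\leqslant\alpha\qquad\text{and}\qquad\forall y\in U_l,\ \langle\hat y,w\rangle\leqslant1/2. \tag{8}$$
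- **(c)** The conclusion of Lemma 5 holds with $\eta=\epsilon^2$.

By Lemma 1, (a) fails with probability at most $C^2e^{-n/8}\leqslant C^{-62}$. By Lemma 5, applied conditionally on the $\nu_k$, (c) fails with probability at most $1/6$.

For (b), we apply Lemma 2 twice. The first application uses the one-element lists $(\nu_l)$ and $\beta=\alpha$. In the second, $\beta=1/4$, and the list $V_l$ consists of the $N^s$ vectors $\hat y'$, where $y'$ is an average of $s$ of the points $u_{l,i}$. Unconditionally, these vectors are spherical and the lists are independent. By (5),
$$16\ln(CN^s)\leqslant32\,\alpha^{-2}\ln C\leqslant n/16,$$
so the lemma applies.

By Lemma 3, every $y\in U_l$ is within $r/2$ of some average $y'$, and then $|\hat y-\hat y'|\leqslant1/4$. Hence (b) fails with probability at most $2(5/e^2)^n$. The three failure probabilities sum to less than $1$, which proves the claim.

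Fix a realization satisfying (a), (b) and (c). Let $d=2n$, and let $P_k$ be the empirical measure of the points
$$x_{k,i}=(u_{k,i},\ \epsilon\nu_k),\qquad1\leqslant i\leqslant N .$$
From now on, $\kappa$ is any $\gamma^2$-flat kernel, with constant $c$.

**Step 2: separability.** Let $m_k=(0,\nu_k)$ and $O_k^*=\kappa_{m_k}$. If $x$ is a support point or one of the $m_k$, then $c\|\kappa_x-\kappa_0\|^2\leqslant1+\epsilon^2+\gamma^2\leqslant5/4$. So all these feature vectors lie in a ball whose diameter satisfies $cD^2=5$.

For $x\in S_k$ and $l\ne k$, property (a) gives $\langle m_k-m_l,x\rangle\geqslant\epsilon/2=6\gamma$. Since $|m_k|=|m_l|$,
$$c\big(\|O_l^*-\kappa_x\|^2-\|O_k^*-\kappa_x\|^2\big)\geqslant12\gamma-2\gamma^2\geqslant10\gamma=2\gamma cD^2 .$$
This proves the first assertion.

**Step 3: from a feasible function to a system.** Let $h\in\mathcal H^{\rm rad}$ be feasible. Let $G$ be the set of the $k$ with $q_k(h)>C^{-\tau}$, which we may assume nonempty. Write $O_k=\sum_i\theta_{k,i}\kappa_{x_{k,i}}$ as a convex combination, and put $y_k=\sum_i\theta_{k,i}u_{k,i}\in U_k$. By Lemma 4,
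$$\langle\nu_k,y_k\rangle\geqslant15\epsilon, \tag{9}$$
so in particular $y_k\ne0$.

In any Hilbert space, a convex combination satisfies
$$\Big\|\sum_i\theta_iz_i-z\Big\|^2=\sum_i\theta_i\|z_i-z\|^2-\frac12\sum_{i,j}\theta_i\theta_j\|z_i-z_j\|^2 .$$
Apply this identity in $\mathbf H_\kappa$ and in $\mathbb R^d$. For a support point $x=(u,\epsilon\nu_l)$, flatness shows that $c\|O_k-\kappa_x\|^2$ is within $\frac32\gamma^2$ of $|u-y_k|^2+\epsilon^2|\nu_l-\nu_k|^2$. It is therefore within $6\epsilon^2$ of $1+|y_k|^2-2\langle u,y_k\rangle$.

Define the nondecreasing functions
$$\chi_k(t)=\psi_k\Big(\sqrt{(1+|y_k|^2-2t)_+/c}\Big).$$
At every support point,
$$\chi_k(\langle u,y_k\rangle-3\epsilon^2)\leqslant h_k(x)\leqslant\chi_k(\langle u,y_k\rangle+3\epsilon^2).$$
Consider the system $(y_k,\chi_k)_{k\in G}$. If $x_{k,i}$ is correctly classified and $k\in G$, then $u_{k,i}\in\Omega_k(3\epsilon^2)$. Property (c) thus gives
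$$\sum_{k\in G}q_k(h)\leqslant2\sum_{k\in G}Q_k(\Omega_k(7\epsilon^2))+|G|\,(H+2)\,C^{-2\tau}. \tag{10}$$

**Step 4: translating the cells.** For $k\in G$, put
$$\xi_k=\epsilon\,(\nu_k+2\alpha\hat y_k).$$
By (7), (9) and the relation $\alpha r=\epsilon$,
$$\langle\xi_k,y_k\rangle\geqslant15\epsilon^2+2\epsilon\alpha\,(|y_k|-r/2)=14\epsilon^2+2\epsilon\alpha|y_k| .$$
Call $l$ *exceptional for $k$* if (8) fails for $w=y_k/|y_k|$. If $l\in G$ is not exceptional for $k$, then $\langle\xi_l,y_k\rangle\leqslant2\epsilon\alpha|y_k|$, and so
$$\langle\xi_k-\xi_l,y_k\rangle\geqslant14\epsilon^2 .$$
By Lemma 6, the translated cells $\Omega_k(7\epsilon^2)+\xi_k$ and $\Omega_l(7\epsilon^2)+\xi_l$ are disjoint unless one of the two indices is exceptional for the other.

Suppose that a point lies in $J$ translated cells. Each of the $\binom J2$ pairs is then exceptional in at least one direction. By (b), $\binom J2\leqslant J(T-1)$. Hence no point lies in more than $2T$ translated cells.

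**Step 5: comparing volumes.** Let
$$F_k=\{u\in\Omega_k(7\epsilon^2)\cap E(\nu_k):\ \langle u,\hat y_k\rangle\leqslant25r\}.$$
By Lemmas 1 and 4, the inequality $\epsilon\leqslant r$ and (5), the part left out has small mass:
$$Q_k\{u:\langle u,\hat y_k\rangle>25r\}\leqslant e^{300n\epsilon^2-312nr^2}\leqslant e^{-nr^2}\leqslant C^{-2\tau}.$$

For $u\in F_k$, Lemma 4 and the bound $|\xi_k|\leqslant3\epsilon$ give
$$|u+\xi_k|^2\leqslant1+2\epsilon\,(17\epsilon+50\alpha r)+9\epsilon^2=1+143\epsilon^2 .$$
The sets $F_k+\xi_k$ therefore lie in a ball of measure $(1+143\epsilon^2)^{n/2}\leqslant e^{72n\epsilon^2}$. By Step 4, they cover each point at most $2T$ times. Translations preserve $\mu$, so $\sum_{k\in G}\mu(F_k)\leqslant2Te^{72n\epsilon^2}$. Dividing by the measure of the bands (Lemma 4), we obtain
$$\sum_{k\in G}Q_k(\Omega_k(7\epsilon^2))\leqslant2Te^{372n\epsilon^2}+|G|\,C^{-2\tau}.$$

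Substitute this into (10). By (6), $H+4\leqslant C^{\gamma^2}\leqslant C^\tau$, so
$$\sum_{k\in G}\big(q_k(h)-C^{-\tau}\big)\leqslant4Te^{372n\epsilon^2}.$$
Finally, (6) gives $4T\leqslant C^{\gamma^2}\leqslant C^{\gamma\sqrt\tau}$, and (5) bounds $n\epsilon^2$. Since $1+372\cdot513\cdot144<3\cdot10^7$, inequality (1) holds with $K=3\cdot10^7$. The dimension $d=2n\leqslant1026\,\gamma^{-1}\sqrt\tau\,\ln C$ also satisfies the stated bound. ∎
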